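# High-Precision Closed-Loop Waterfilling for a Finite-Battery Energy Harvesting Link Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

***Abstract*—When energy arrivals and fading gains are known in advance, waterfilling gives the exact optimal powers of an energy harvesting link in polynomially many operations. We ask whether such an algorithm exists in closed loop, where each arrival is observed only when it occurs. For a finite battery, we prove that computing the optimal expected throughput to within $2^{-p}$, or a first power that loses at most $2^{-p}$, is PSPACE-complete when $p$ is given in unary. The hardness holds with equal epochs, time-varying gains known in advance, and independent arrivals that each equal zero or an epoch-dependent amount with probability $1/2$. The state is thus a single number and the problem is concave. The proof shows that the risk of overflow can make one waterfilling step act as exponentially many Boolean gates. Consequently, unless PSPACE has polynomial-size circuits, even unlimited precomputation cannot always give a polynomial-size controller of this accuracy. For an infinite battery, we prove only that computing the throughput to this accuracy is #P-hard.**

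***Index Terms*—Closed-loop control, computational complexity, dynamic programming, energy harvesting, recursion, waterfilling.**

## I. Introduction

An energy harvesting transmitter must decide in every epoch how much stored energy to spend and how much to keep. If the future is known, the answer is a form of waterfilling [1], [2]. He *et al.* [3] turned this structure into an exact finite recursion for an unlimited battery, with a single waterfilling as its functional block. They contrasted their method with dynamic programming, which gives an optimal closed-loop policy but can be very expensive.

This contrast raises a basic question. Is the expense a defect of dynamic programming, or does closed-loop power allocation admit no efficient exact recursion at all? There are good reasons to hope for one. With independent arrivals and known gains, the only state is the battery level. The value function is concave, and every optimal decision is still a waterfilling.

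Existing work solves special cases or approximates. In [1] and [2], the closed-loop problem is formulated by dynamic programming. In [4], it is solved for Bernoulli arrivals that refill the battery, and a simple policy is shown to be near optimal for independent and identically distributed (i.i.d.) arrivals. In [5], the battery sizes for which greedy transmission is optimal are determined. Piecewise linear value functions, expected water levels, and clipped affine policies are used as approximations in [6], [7], and [8], respectively.

Two kinds of hardness results are closest to ours. The first concerns convex problems and gives #P-hardness, because one expectation can count knapsack solutions. This is known for two-stage stochastic programs [9], [10] and for single-item inventory control, which also has a fully polynomial approximation scheme [11]. Such results leave open whether a few expectations suffice to determine the optimal decision.

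The second kind gives PSPACE-hardness. It covers games against nature [12], stochastic programs whose distributions depend on the decisions [9], and acyclic decision processes with one cost counter [13]. The last result uses the same subset-sum game that we use. In these reductions, the controller plays a game through discrete choices or through its influence on the randomness. Our transmitter can do neither. We are not aware of an earlier PSPACE-hardness result for convex stochastic control with one scalar state.

In this paper, we prove that the finite-battery problem is nevertheless PSPACE-complete at high precision. The water level, as a function of the stored energy, holds a table with exponentially many entries. A random arrival averages pairs of entries. One waterfilling step then rounds all these averages at once, which performs an AND or an OR. Backward recursion therefore evaluates a quantified formula.

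Section II states the model and the main theorem. Section III develops the functional block, and Section IV applies it recursively. Section V builds the link, proves the theorem, and derives its consequences. Section VI gives numerical examples, and Section VII concludes.

## II. System Model and Problem Statement

There are $K$ epochs. Epoch $t$ has a weight $w_t>0$, proportional to its length, and a gain $a_t\ge0$. Spending energy $s_t$ in it yields throughput $w_t\ln(1+a_ts_t)$. An epoch with $a_t=0$ is called an outage. The battery level evolves as

$$0\le s_t\le b_t,\qquad b_{t+1}=\min\{b_t-s_t+E_{in}(t+1),\,E_{\max}\}.\tag{1}$$

The values $b_1$ and $a_1$ are given. The pairs $(E_{in}(t),a_t)$, $t\ge2$, are independent and have explicitly listed finite distributions. Each pair is observed at the start of its epoch. All data are rational numbers written in binary.

With $J_K=0$, the maximum expected throughput satisfies

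$$V_t(b,a)=\max_{0\le s\le b}\{w_t\ln(1+as)+J_t(b-s)\},\tag{2}$$

$$J_{t-1}(x)=\mathbb E\,V_t\big(\min\{x+E_{in}(t),E_{\max}\},a_t\big).\tag{3}$$

By induction, these functions are concave and nondecreasing in the energy. We write $V_1(b)$ for $V_1(b,a_1)$. A first decision $s\in[0,b_1]$ is *$\varepsilon$-optimal* if

$$w_1\ln(1+a_1s)+J_1(b_1-s)\ge V_1(b_1)-\varepsilon .$$

We consider two problems. The input of each is a link, a level $b_1$, and an integer $p$ in unary.

- POWER: output a $2^{-p}$-optimal first decision.
- THROUGHPUT: output $V_1(b_1)$ with error at most $2^{-p}$.

An exact algorithm would solve these problems for every $p$. We call such a problem PSPACE-complete if it is solvable in polynomial space and is PSPACE-hard under polynomial-time Turing reductions.

***Theorem 1:*** POWER and THROUGHPUT are PSPACE-complete. They remain so on links that satisfy all of the following conditions.

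1) The capacity $E_{\max}$ is finite, and $w_t=1$ for all $t$.
2) The gains are deterministic, with $0\le a_tE_{\max}\le1$.
3) Each $E_{in}(t)$ equals $0$ or a given amount $e_t\ge0$, with probability $1/2$ each.

The proof is completed in Section V.

## III. Waterfilling Against a Staircase

### A. Quadratic Problem and One Waterfilling Step

Let an epoch have unit weight and floor height $1/a=d+\theta$, where $d$ is large. Its throughput, multiplied by $d^2$, is close to $ds-\theta s-s^2/2$. We therefore first study the cost $\theta s+s^2/2$, and allow the state to be any real number. Section V accounts for the approximation error and for the battery constraints.

Let $H:\mathbb R\to\mathbb R$ be convex and bounded below, and define

$$F(z)=\min_{s\ge0}\{\theta s+s^2/2+H(z-s)\}.\tag{4}$$

Then $F$ is also convex and bounded below, and the minimizer $s(z)$ is unique. Let $f$ and $h$ be the right derivatives of $F$ and $H$. They are the water levels before and after the decision, measured from the height $d$.

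*Proposition 1:* The following statements hold.

1) $f\le h$, and $s(z)\le(h(z)-\theta)^+$.
2) If $h(0)<\theta$, then $f=h$ on $(-\infty,0]$.
3) Suppose that $x'<x''$, $h(x')>\theta$, and
$$x'+h(x')-\theta<z<x''+h(x'')-\theta .$$
Then $z-s(z)\in[x',x'']$, $s(z)\ge h(x')-\theta$, and $f(z)=\theta+s(z)$.

*Proof of Proposition 1:* Using the decision $s(z)$ at points to the right of $z$ gives $f(z)\le h(z-s(z))\le h(z)$. If $s(z)>0$, then $\theta+s(z)$ is a subgradient of $H$ at $z-s(z)$, so it is at most $h(z)$. This proves 1).

If $h(0)<\theta$, right continuity gives $h<\theta$ on an open half-line containing $0$. There $s(z)=0$ by 1), so $F=H$. This proves 2).

For 3), drop the constraint $s\ge0$ and put $x=z-s$. The objective has right derivative $x+h(x)-\theta-z$, which is negative at $x'$ and positive at $x''$. Its minimizer $x^*$ therefore lies in $(x',x'']$. Since $\theta+z-x^*$ is a subgradient of $H$ at $x^*$, we have $z-x^*\ge h(x')-\theta>0$. Hence the dropped constraint is inactive.

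Finally, for $z'$ near $z$,

$$F(z')\le\theta(z'-x^*)+(z'-x^*)^2/2+H(x^*),$$

with equality at $z'=z$. Thus the convex function $F$ is differentiable at $z$, with derivative $\theta+z-x^*$. ∎

### B. The Staircase and the Terminal Cost

Fix $n\ge1$, and define

$$g_k=64^{\,k-n-1}\quad(0\le k\le n+1),\qquad \alpha_k=\tfrac{33}{32}g_k,\qquad \phi_k=\sum_{j=k+1}^{n}\alpha_j .$$

Let $Y=\sum_{j=1}^n\pm\alpha_j$, with independent fair signs. The *staircase* is

$$R(x)=x+8\,\mathbb E\lfloor x-Y\rfloor .$$

It is increasing and satisfies $R(x+1)=R(x)+9$.

Next, let $c_*\ge2$ be an integer and $M\ge2$ a power of two. Let $U_0$ be uniform on $\{0,\dots,M-1\}$, and let $\beta_1,\beta_2,\beta_3$ be fair bits. These variables and $Y$ are independent. Put

$$U=c_*-2M+U_0+(M+1)(\beta_1+\beta_2)+2M\beta_3,\qquad T=U+Y .$$

Up to a constant, $T$ is a sum of $n+3+\log_2M$ independent variables, each with two equally likely values. The *terminal cost* is

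$$F_{n+1}(x)=\frac{x^2}{2}+\gamma x+\lambda\,\mathbb E(x-T)^+,\qquad \gamma=8c_*-12M,\quad\lambda=32M.\tag{5}$$

Its last term will be the cost of battery overflow. Let $f_{n+1}$ be its right derivative.

*Proposition 2:*

1) Let $1\le k\le n$ and $c=j+\phi_k$, where $j$ is an integer. Then $R(c)=9j+\phi_k-2^{k-n+2}$. In particular, $R(0)=-4$. Moreover, $\rho(u)=R(c+u)-R(c)$ satisfies
$$\rho(u)=u\ \ \text{for }|u|\le g_k,\qquad \rho(\tfrac{17}{16}g_k)\ge4g_{k+1},\qquad \rho(-\tfrac{17}{16}g_k)\le-4g_{k+1}.\tag{6}$$

2) For $|x-c_*|\le M-1$,
$$f_{n+1}(x)=R(x)+4\Pr\{\lfloor x-Y\rfloor=c_*\}.\tag{7}$$

*Proof of Proposition 2:* We have $\sum_{1\le l<k}\alpha_l<g_k/32$ for every $1\le k\le n+1$. In particular, $|Y|<1/32$, and so

$$R(x)=x-8\Pr\{Y>x\}\quad\text{for }|x|\le1/2 .$$

If a sign with index above $k$ is negative, then $Y<\phi_k-2g_k$. Otherwise, $g_k<|Y-\phi_k|<\frac{17}{16}g_k$, and the $k$th sign determines the side of $\phi_k$ on which $Y$ lies. Each of these two cases has probability $2^{k-n-1}$. Since $8\cdot2^{k-n-1}\ge4g_{k+1}$, part 1) follows.

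For 2), consider the $8M$ equally likely outcomes of $U-c_*+2M$. Those below $3M$ come from the following integer intervals:

- $[0,M-1]$, once;
- $[M+1,2M]$, twice;
- $[2M,3M-1]$, once;
- $[2M+2,3M+1]$, once.

Hence, for $M\le j\le3M-1$, exactly $2j-M+\mathbf 1\{j=2M\}$ outcomes are at most $j$. Equivalently,

$$\lambda\Pr\{U\le l\}=8(l-c_*)+12M+4\cdot\mathbf 1\{l=c_*\}$$

for all integers $l\in[c_*-M,c_*+M-1]$. Now $f_{n+1}(x)=x+\gamma+\lambda\Pr\{U\le\lfloor x-Y\rfloor\}$. Conditioning on $Y$ gives (7). ∎

Thus, at every scale $g_k$, each period of $R$ contains a narrow tread between two steep risers. The terminal water level is this staircase with a single bump at $c_*$.

## IV. Recursive Construction

### A. The Subset-Sum Game

A *game* consists of integers $A_1,\dots,A_n\ge0$, with sum $N\ge1$, and quantifiers $Q_1,\dots,Q_n\in\{\exists,\forall\}$. Let $W_{n+1}(0)=1$ and $W_{n+1}(i)=-1$ for integers $i\ne0$. Define

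$$W_k(i)=\begin{cases}\max\{W_{k+1}(i),W_{k+1}(i-A_k)\},&Q_k=\exists,\\ \min\{W_{k+1}(i),W_{k+1}(i-A_k)\},&Q_k=\forall.\end{cases}$$

Then $W_1(i)=1$ exactly when the statement $Q_1\xi_1\cdots Q_n\xi_n:\sum_kA_k\xi_k=i$ is true, where the $\xi_k$ range over $\{0,1\}$. Deciding such games is known to be PSPACE-complete [14]. We recall the standard encoding because we need the input to affect only the starting position.

*Proposition 3:* Let $\mathcal L$ be a language in PSPACE. For every $m$, one can construct, in time polynomial in $m$, a game and an integer affine function $i(\cdot)$ such that $\sigma\in\{0,1\}^m$ belongs to $\mathcal L$ if and only if $W_1(i(\sigma))=1$.

*Proof of Proposition 3:* The construction of Stockmeyer and Meyer [15], with the input bits left free, gives a quantified formula that is true exactly for the strings $\sigma\in\mathcal L$ of length $m$. We may assume that it is prenex and that its matrix is a conjunction of clauses with three literals each.

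Give each clause two existential slack bits, quantified last. Let $\nu_j\in\{0,\dots,5\}$ be the number of true literals in clause $j$ plus its slack bits. The matrix is true exactly when the slack bits can make

$$\sum_j6^j\nu_j=3\sum_j6^j .$$

This equation is affine in all the bits. Complement each quantified bit that has a negative coefficient, and move the constants and the free bits to the right side. The result is $\sum_kA_k\xi_k=i(\sigma)$. ∎

Starting positions outside $[0,N]$ have value $-1$. It therefore suffices to consider, in round $k$, the positions

$$I_k=\Big\{i\in\mathbb Z:\ -\sum_{j<k}A_j\le i\le N\Big\}.$$

### B. The Algorithm

We encode the game in a control problem with $n$ rounds. In round $k$, the controller sees $z_k$ and chooses $s_k\ge0$ at cost $\theta_ks_k+s_k^2/2$. The next state is

$$z_{k+1}=z_k-s_k-A_kD_{k+1}\xi_k-Z_k\zeta_k,\tag{8}$$

where the $\xi_k$ and $\zeta_k$ are independent fair bits. At the end, the controller pays $F_{n+1}(z_{n+1})$.

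The minimum expected cost $F_k$ from round $k$ onward is given by (4), with $\theta=\theta_k$ and

$$H_k(x)=\mathbb E\,F_{k+1}(x-A_kD_{k+1}\xi_k-Z_k\zeta_k).$$

Let $f_k$ and $h_k$ be the right derivatives of $F_k$ and $H_k$.

Algorithm 1 chooses the parameters. Its aim is to store $W_k(i)$ at the state $c_k+D_ki$, as a deviation of about $\pm g_k$ from the water level $y_k+\eta_ki$.

---

**Algorithm 1** Parameters of the control problem

1. Initialize $c_{n+1}=2^nN+2$, $D_{n+1}=2^n$, $y_{n+1}=9c_{n+1}-3$, $\eta_{n+1}=9\cdot2^n$, and $\kappa_{n+1}=0$.
2. **for** $k=n:-1:1$ **do**
3. &emsp;$\omega_k=-1/2$ if $Q_k=\exists$, and $\omega_k=1/2$ otherwise.
4. &emsp;$Z_k=\lceil c_{k+1}\rceil+D_{k+1}N+1$.
5. &emsp;$\eta_k=(\eta_{k+1}+9D_{k+1})/2$ and $D_k=D_{k+1}+\eta_k$.
6. &emsp;$\kappa_k=\kappa_{k+1}-\frac92(A_kD_{k+1}+Z_k)$.
7. &emsp;$y_k=\frac12\big[y_{k+1}+\omega_kg_{k+1}+R(c_{k+1})+\kappa_{k+1}-9Z_k-\eta_kA_k\big]$.
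8. &emsp;Choose $\theta_k\in(\kappa_k-4,\kappa_k-3]$ so that $c_k=c_{k+1}+y_k-\theta_k$ satisfies $c_k-\phi_{k-1}\in\mathbb Z$.
9. **end for**
10. Set $L_k=\sum_{j<k}(A_jD_{j+1}+Z_j)$ for $1\le k\le n+1$.
11. Define $F_{n+1}$ by (5), with $c_*=c_{n+1}$ and with $M$ the least power of two that is at least $L_{n+1}+c_*+1$.

---

By induction, $D_k$ and $\eta_k$ are positive integer multiples of $2^{k-1}$. Hence all the random shifts in (8) are integers. Also, $c_{k+1}-\phi_k$ is an integer, so Proposition 2 gives $R(c_{k+1})$ explicitly.

Put $\ell=n+\log_2(N+1)$. Each pass multiplies the largest of $|c_k|$, $|y_k|$, $|\kappa_k|$, $ND_k$, and $N\eta_k$ by at most a constant. All numbers are dyadic. Beyond the $O(n)$ fractional bits of the $g_k$ and $\phi_k$, each pass adds $O(1)$ fractional bits. Thus every parameter has $O(\ell)$ bits, and the algorithm runs in polynomial time.

### C. Correctness of the Recursion

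*Proposition 4:* For $1\le k\le n+1$, the following statements hold.

1) $f_k(x)=R(x)+\kappa_k$ for $-L_k\le x\le0$.
2) For every $i\in I_k$, we have $c_k+D_ki\ge2$, and
$$\big|f_k(c_k+D_ki+v)-y_k-\eta_ki-g_kW_k(i)\big|\le g_k/8\quad\text{for }|v|\le g_{k-1}.\tag{9}$$
3) If $k\le n$, the optimal decision at each state $z=c_k+D_ki+v$ in (9) is $f_k(z)-\theta_k$.

*Proof of Proposition 4:* We use backward induction.

*Base case.* Let $k=n+1$. By the choice of $M$, (7) applies at all the points concerned. Its last term vanishes for $x\le0$, which gives 1).

For $i\in I_{n+1}$, we have $c_*+2^ni\ge2$. At $x=c_*+2^ni+v$ with $|v|\le g_n$, the variable $\lfloor x-Y\rfloor$ equals $c_*+2^ni$ or $c_*+2^ni-1$, each with probability $1/2$. Since $2^ni\ne1$, (7) gives

$$f_{n+1}(x)=9(c_*+2^ni)-4+v+2\cdot\mathbf 1\{i=0\}=y_{n+1}+\eta_{n+1}i+W_{n+1}(i)+v .$$

As $g_{n+1}=1$ and $|v|\le1/64$, this proves 2).

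Now assume the proposition for $k+1$. Write $c,D,y,\eta,\kappa,g$ for the quantities with index $k+1$. Also write $A=A_k$, $Z=Z_k$, and $\delta=g_k=g/64$. Then

$$h_k(x)=\tfrac14\big[f_{k+1}(x)+f_{k+1}(x-AD)+f_{k+1}(x-Z)+f_{k+1}(x-Z-AD)\big].\tag{10}$$

*Step 1: The staircase survives.* For $x\in[-L_k,0]$, all four arguments in (10) lie in $[-L_{k+1},0]$. Since the shifts are integers,

$$h_k(x)=R(x)+\kappa-\tfrac92(AD+Z)=R(x)+\kappa_k .$$

In particular, $h_k(0)=\kappa_k-4<\theta_k$. Part 2) of Proposition 1 now gives 1).

For $0\le x\le Z$, the last two arguments in (10) still lie in $[-L_{k+1},0]$. Thus, as $x$ goes from $0$ to $1$, each of the last two terms increases by $9$. The first two terms do not decrease. Therefore

$$h_k(x)\ge h_k(0)+\tfrac92>\theta_k+3\quad\text{for }x\ge1.\tag{11}$$

*Step 2: The random shift averages two entries.* Fix $i\in I_k$. Both $i$ and $i-A$ belong to $I_{k+1}$, and $x_i=c+Di$ lies in $[2,Z-1]$. Define the nondecreasing function

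$$\chi(u)=\tfrac12\big[f_{k+1}(x_i+u)+f_{k+1}(x_i-AD+u)\big]-y-\eta\big(i-\tfrac A2\big)-\omega_kg .$$

Let $\overline W=\frac12[W_{k+1}(i)+W_{k+1}(i-A)]$. By the induction hypothesis, $\chi(u)$ is within $g/8$ of $g(\overline W-\omega_k)$ for $|u|\le\delta$. Checking the cases $\overline W=-1,0,1$ for each quantifier shows that $W_k(i)(\overline W-\omega_k)\in\{\frac12,\frac32\}$. Hence

$$\tfrac38g\le W_k(i)\chi(u)\le\tfrac{13}{8}g\quad\text{for }|u|\le\delta.\tag{12}$$

Let $\rho(u)=R(c+u)-R(c)$, which satisfies (6). At $x=x_i+u$ with $|u|\le1$, the mean of the last two terms in (10) is

$$R(c)+\rho(u)+\kappa+9D\big(i-\tfrac A2\big)-9Z .$$

Lines 5, 7, and 8 of Algorithm 1 therefore give

$$x+h_k(x)-\theta_k=c_k+D_ki+\psi(u),\qquad\psi(u)=u+\tfrac12[\chi(u)+\rho(u)].\tag{13}$$

*Step 3: Waterfilling rounds the average.* Suppose that $W_k(i)=1$. By (6), (12), and the monotonicity of $\chi$,

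$$\psi(-\tfrac{17}{16}\delta)\le\tfrac12\big(\tfrac{13}{8}g-4g\big)<-\delta,\qquad \psi(-\delta)\ge\tfrac{3}{16}g-\tfrac32\delta>\delta .$$

If $W_k(i)=-1$, the same estimates with reversed signs give $\psi(\delta)<-\delta$ and $\psi(\frac{17}{16}\delta)>\delta$.

Let $z=c_k+D_ki+v$ with $|v|\le g_{k-1}=\delta/64$. By (11) and (13), part 3) of Proposition 1 applies in both cases. It shows that the optimal decision $s$ exceeds $3$ and leaves the state $z-s=x_i+u^*$, where

$$|u^*+\delta W_k(i)|\le\delta/16 .$$

It also shows that

$$f_k(z)=\theta_k+s=y_k+\eta_ki+v-u^* .$$

This proves 3). It proves (9) as well, because $\delta/16+\delta/64<\delta/8$. Finally, taking $v=0$ gives $c_k+D_ki=x_i+u^*+s\ge2$. ∎

*Remark 1:* The controller does not play the game, since both kinds of moves are coin tosses. The quantifier only shifts the floor $\theta_k$ and the base level $y_k$. Errors do not accumulate, because each round pushes the state against one of two risers and so produces a clean signal, 64 times smaller than the last.

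## V. Complexity of Closed-Loop Throughput Maximization

### A. Realization by a Link

Let $S$ be the least power of two that bounds $c_1+D_1N+1$, $L_{n+1}$, $|\gamma|$, $\lambda$, every $|\theta_k|$, and every value of $|T|$. Let $T_{\max}>0$ be the largest value of $T$. For an integer $r\ge2$, put

$$\Omega=4nS,\qquad C_0=\Omega+L_{n+1}+T_{\max},\qquad C=C_0+2rS,\qquad d=2^r\lambda .$$

Choose the least $r\ge2$ for which

$$19nC^3/d\le g_0^2.\tag{14}$$

Since $C$ grows linearly in $r$ and $d$ grows exponentially, $r=O(\ell)$.

The link has unit weights, capacity $E_{\max}=C$, and initial level $b_1=\Omega+z$, where $0\le z\le S$. Starting with epoch 2, there is one arrival per epoch, in the following order.

1) For $k=1,\dots,n$, the arrival $A_kD_{k+1}(1-\xi_k)$ is followed by the arrival $Z_k(1-\zeta_k)$.
2) Next come $n+3+\log_2M$ arrivals, one for each two-valued summand of $T$, with total $T_{\max}-T$.
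3) Last come $r$ independent arrivals, each equal to $0$ or $2S$ with probability $1/2$. Their total is denoted by $X$.

Put $\Xi=C_0-T+X$ and $\theta_{n+1}=\gamma-\mathbb E\,\Xi$. For $k\le n$, epoch $2k-1$ has gain $1/(d+\theta_k)$. The final epoch, which receives the last arrival, has gain $1/(d+\theta_{n+1})$. All other epochs are outages.

We have $|\theta_{n+1}|\le C_0+(r+2)S\le C$, and $|\theta_k|\le C$ for $k\le n$. Also, $d\ge19C$ by (14). Hence the link meets the three conditions of Theorem 1. It has $O(\ell)$ epochs, and its parameters have $O(\ell)$ bits.

*Proposition 5:* There is a constant $\Lambda$, independent of $z$, such that

$$\big|d^2V_1(\Omega+z)-\Lambda-dz+F_1(z)\big|\le g_0^2\quad\text{for }0\le z\le S.\tag{15}$$

Moreover, let $\varepsilon=g_0^2/d^2$. Every $\varepsilon$-optimal first decision of the link is within $3g_0$ of the optimal first decision $s^*$ of problem (8) at $z_1=z$.

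*Proof of Proposition 5:* Call a policy *regular* if it spends nothing in outages and empties the battery in the final epoch. Since the value functions are nondecreasing, every first decision has an optimal continuation that is regular. A regular policy defines a policy for (8), where $s_k$ now denotes the energy spent in epoch $2k-1$.

The initial level and the first two groups of arrivals total at most $C_0+2S$. Overflow is therefore possible only at the last arrival, and only if all $r$ arrivals of the third group are nonzero. Under a regular policy, the level before that group is $C_0+z_{n+1}-T$. Hence the lost energy $G$ and the final level $b_K$ are

$$G=(z_{n+1}-T)^+\,\mathbf 1\{X=2rS\},\qquad b_K=z_{n+1}+\Xi-G .$$

Conversely, the optimal policy for (8) is feasible for the link. Indeed, the shifts in (8) are nonpositive, so part 1) of Proposition 1 gives $h_k\le f_{k+1}\le f_{n+1}$. Since $z_k\le z$, it also gives $s_k\le z+|\gamma|+\lambda+|\theta_k|\le4S$. The reserve $\Omega$ covers all $n$ decisions.

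We next compare the two objectives for a fixed regular policy. For $0\le s\le C$ and $|\theta|\le C$,

$$d^2\ln\Big(1+\frac{s}{d+\theta}\Big)=ds-\theta s-\frac{s^2}{2}+\int_0^s\frac{(\theta+t)^2}{d+\theta+t}\,\mathrm dt,\tag{16}$$

and the integral lies in $[0,8C^3/d]$. Sum (16) over the $n+1$ transmitting epochs and take expectations. Note that $z_{n+1}$, $T$, and $X$ are independent.

The total energy spent is $\Omega+z$ plus the arrivals, minus $G$. Thus the terms $ds$ contribute a constant plus

$$dz-d\,\mathbb E\,G=dz-\lambda\,\mathbb E(z_{n+1}-T)^+ .$$

In the final cost $\theta_{n+1}b_K+b_K^2/2$, replace $b_K$ by $z_{n+1}+\Xi$. Since $G\le C$, this changes the expectation by at most $3C^2\,2^{-r}\le3C^3/d$. By the choice of $\theta_{n+1}$, the new expectation is a constant plus $\mathbb E[z_{n+1}^2/2+\gamma z_{n+1}]$.

Neither constant depends on $z$ or on the policy. By (5), $d^2$ times the expected throughput therefore equals $\Lambda+dz$ minus the expected cost in (8), up to an error of at most

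$$(8n+11)C^3/d\le g_0^2 .$$

Optimizing over regular policies proves (15).

Finally, let $s$ be $\varepsilon$-optimal, and continue optimally with a regular policy. Its cost in (8) is at most $F_1(z)+2g_0^2+d^2\varepsilon=F_1(z)+3g_0^2$. By strong convexity of the objective in (4), this cost is at least $F_1(z)+(s-s^*)^2/2$. Hence $|s-s^*|\le\sqrt6\,g_0<3g_0$. ∎

### B. Proof of Theorem 1

*Hardness.* Take a game and a position $i\in[0,N]$. Build the link above, let $z=c_1+D_1i$, and choose $p=O(\ell)$ with $2^{-p}\le\varepsilon$. By Propositions 4 and 5, every valid output $s$ of POWER at $b_1=\Omega+z$ satisfies

$$\big|s-(y_1+\eta_1i-\theta_1)-g_1W_1(i)\big|\le g_1/8+3g_0<g_1/4.\tag{17}$$

Comparing $s$ with the known number $y_1+\eta_1i-\theta_1$ thus reveals $W_1(i)$.

For THROUGHPUT, query the levels $\Omega+z$ and $\Omega+z+g_0$. By (15), the two answers determine

$$\frac{F_1(z+g_0)-F_1(z)}{g_0}$$

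to within $4g_0=g_1/16$. By (9), this quotient is within $g_1/8$ of $y_1+\eta_1i+g_1W_1(i)$. It again reveals $W_1(i)$. Proposition 3 now shows that both problems are PSPACE-hard.

*Membership.* Consider any link of Section II. If its capacity is infinite, replace the capacity by $b_1$ plus the largest possible total arrival. Let $\Gamma$ be the largest possible value of $w_ta_t$. By induction, $V_t$ and $J_t$ are $\Gamma$-Lipschitz in the energy, and the objective in (2) is $\Gamma$-Lipschitz in $s$.

Evaluate (2) and (3) depth first, reusing space. In (2), try the decisions $s=jb/2^q$ for $j=0,\dots,2^q$ in turn. Compute the logarithms and the returned values to $q$ fractional bits. Each epoch adds an error of at most $(\Gamma E_{\max}+3)2^{-q}$, which is below $2^{-p}/(2K)$ for a polynomially large $q$.

The recursion has depth $O(K)$, and its arguments have polynomial length. It therefore uses polynomial space, and it returns both the required value and a $2^{-p}$-optimal first decision. ∎

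*Remark 2:* Exact outages are not essential. Replacing the zero gains by $\varepsilon/(2KC)$ raises the throughput of any policy by at most $\varepsilon/2$. The same reductions then work at accuracy $\varepsilon/2$.

### C. Consequences

Waterfilling algorithms are usually assessed by counting arithmetic operations, as in [3], and closed-loop policies are usually prepared offline. The next result covers both conventions.

*Corollary 1:* Consider links that satisfy the conditions of Theorem 1. Here "polynomial" refers to the input length, including $p$.

1) If POWER is solvable in polynomial time, then P = PSPACE.
2) Suppose that an algorithm with rational constants solves POWER in polynomially many steps, where exact addition, subtraction, multiplication, division, and comparison each count as one step. Then PSPACE equals the counting hierarchy.
3) Suppose that, for every link and every $p$, some polynomial-size Boolean circuit maps each battery level of at most $p$ binary digits to a $2^{-p}$-optimal first decision. Then PSPACE $\subseteq$ P/poly.

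*Proof of Corollary 1:* Part 1) follows from Theorem 1. For 2), the comparison in (17) costs one more step. Every language decidable in polynomially many such steps lies in the counting hierarchy [16], which is contained in PSPACE.

For 3), the game of Proposition 3 depends only on the input length $m$. So do the link and a sufficiently large polynomial $p$. The battery level and the threshold in (17) are computable from $\sigma$ in polynomial time. Composing these computations with the assumed circuit decides $\mathcal L$ on all inputs of length $m$. ∎

*Remark 3:* These results concern high precision. On the links of Theorem 1, tabulating (2) and (3) on a grid attains any accuracy $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. Under the exponential time hypothesis, this dependence cannot be reduced to $(1/\varepsilon)^{o(1)}$. That hypothesis excludes time $2^{o(m)}$ for 3-SAT with $m$ variables and clauses in total [17]. The encoding in Proposition 3 maps such a formula to a game with $\ell=O(m)$, for which $\varepsilon=2^{-O(m)}$ suffices.

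The construction also applies outside communications. Unlike the multistage reduction in [9], it needs no decision-dependent distributions.

*Corollary 2:* Computing the optimal value of a multistage stochastic linear program is PSPACE-hard under polynomial-time Turing reductions, when the number of stages is part of the input. This holds even if consecutive stages share only one scalar variable and the only randomness consists of independent fair bits in the right-hand sides.

*Proof of Corollary 2:* We use a short linear description of the square, in the spirit of [18], based on the tent-map identity used in [19]. For $x\in[0,1]$, let $\Pi_q(x)$ be the maximum of $\sum_{j=1}^q4^{-j}t_j$ subject to $t_0=x$ and $0\le t_j\le2\min\{t_{j-1},1-t_{j-1}\}$. Then $\Pi_0=0$ and

$$\Pi_q(x)=\max_{0\le t\le2\min\{x,1-x\}}\tfrac14\big[t+\Pi_{q-1}(t)\big].$$

This recursion contracts the supremum norm by a factor of $4$ and fixes the function $x(1-x)$. Hence $x-\Pi_q(x)$ is the minimum of a linear program of size $O(q)$, and it is within $4^{-q}$ of $x^2$.

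In (8), with $0\le z_1\le S$, we may impose $s_k\le4S$. Then $|z_{n+1}|\le(4n+2)S$. After an affine rescaling, replace each square by this linear program. Generate the term $(z_{n+1}-T)^+$ by subtracting the summands of $T$ in further stages. Some $q=O(\ell)$ makes the total error at most $g_0^2$. The optimal values at $z$ and $z+g_0$ then reveal $W_1(i)$, as in Section V-B. ∎

The risers of our staircase come from overflow, so the proof of Theorem 1 gives no hardness for an unlimited battery. For that case we obtain a weaker result by the counting method of [9] and [11].

*Proposition 6:* With $E_{\max}=\infty$, THROUGHPUT is #P-hard. This holds even for unit weights, deterministic gains, and arrivals with at most two values each.

*Proof of Proposition 6:* Let $A_1,\dots,A_n$ be positive integers with sum $N$. Start with an empty battery, and collect $X=\sum_kA_k\xi_k$ during outages. Then use two epochs of gain $1/d$, the second of which receives a deterministic arrival $\tau\in[0,N+1]$.

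The optimal policy splits $X+\tau$ equally if $X\ge\tau$. Otherwise it spends $X$ and then $\tau$. With $\Phi(\tau)=\mathbb E[((\tau-X)^+)^2]$, the identity (16) gives

$$d^2V_1(0)=d\,\mathbb E(X+\tau)-\tfrac14\mathbb E(X+\tau)^2-\tfrac14\Phi(\tau)+O(N^3/d).$$

The first two moments of $X$ are explicit. Thus, with $d$ of polynomial length, THROUGHPUT determines $\Phi(\tau)$ to within $2^{-n-5}$. For every integer $j\in[0,N]$,

$$\Phi(j)-2\Phi(j+\tfrac12)+\Phi(j+1)=\tfrac12\Pr\{X\le j\}.$$

Three calls therefore determine the integer $2^n\Pr\{X\le j\}$. This is the number of solutions of a knapsack inequality, which is #P-hard to compute. ∎

## VI. Numerical Examples

We illustrate Algorithm 1 on the quadratic problem (8).

*Example 1:* Let $n=1$, $A_1=1$, and $i=0$, and write $\alpha=\alpha_1=33/2048$. The algorithm gives $c_2=4$, $D_2=2$, $Z_1=7$, and $c_1=40+\alpha$. For $|u|\le1/2$, (7) and (10) give

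$$h_1(4+u)=u+\begin{cases}-12.5,&u<-\alpha,\\-8,&-\alpha\le u<\alpha,\\-3.5,&u\ge\alpha.\end{cases}$$

If $Q_1=\exists$, then $\theta_1=-44.25-\alpha$. Starting from $z=c_1$, the controller stops where $u+h_1(4+u)$ crosses $-8.25$. This is the left riser, so $s^*=36+2\alpha$.

If $Q_1=\forall$, then $\theta_1=-43.75-\alpha$, and the value to be crossed is $-7.75$. This is the right riser, so $s^*=36$.

The threshold in (17) is $36+\alpha$ in both cases. The decisions correctly report that "$\exists\xi_1:\xi_1=0$" is true and that "$\forall\xi_1:\xi_1=0$" is false.

*Example 2:* Consider $\forall\xi_1\exists\xi_2:\xi_1+\xi_2=i$. Here $\alpha_2=33/2048$ and $\alpha_1=\alpha_2/64$. The algorithm gives the following parameters.

| $k$ | $c_k$ | $D_k$ | $\eta_k$ | $\kappa_k$ | $Z_k$ |
|---|---|---|---|---|---|
| 3 | $10$ | 4 | 36 | $0$ | – |
| 2 | $100+\alpha_2$ | 40 | 36 | $-103.5$ | 19 |
| 1 | $677+\alpha_1+\alpha_2$ | 238 | 198 | $-1102.5$ | 182 |

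The threshold is $577+\alpha_1+198i$. For $i=0,1,2$, the optimal first decisions at $z=c_1+238i$ are $577$, $775+2\alpha_1$, and $973$. Only the second exceeds its threshold, and the statement is indeed true only for $i=1$.

## VII. Conclusion

Efficient exact waterfilling does not extend to closed-loop operation with a finite battery, unless P = PSPACE. One battery, known time-varying gains, and independent two-valued arrivals suffice for the optimal first power to encode any polynomial-space computation. The difficulty therefore does not come from a large state dimension or from a lack of concavity. It comes from the alternation of expectation and waterfilling.

The reduction uses exponentially fine precision and arrival sizes that vary from epoch to epoch. It does not settle the case of i.i.d. arrivals or of a static channel. For an unlimited battery, we have shown that THROUGHPUT is #P-hard and solvable in polynomial space, and its exact complexity remains open.
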